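# One Reporter at a Time: How Many Recordings Identify an Unknown Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

A snapshot assay measures many variables once, and a live reporter follows one variable over time. Neither records a lagged correlation between two different variables. Can the two together determine how a perturbation propagates when the interaction graph is unknown? We study stable Ornstein–Uhlenbeck networks on $n\ge3$ variables with arbitrary feedback and unknown diagonal diffusion, and we prove a sharp threshold at $n/2$ reporters. Above it, the stationary covariance and the separately recorded autocovariances generically determine the entire drift up to time reversal. Below it, every source–target response generically has a continuum of compatible values. Two further theorems cover networks with absent edges. For every directed graph under generic weak coupling, recording each variable identifies the drift up to reversal of each connected component, and the true graph is the unique minimal explanation. Among acyclic networks, at any coupling strength, a set of reporters generically identifies the unknown graph and drift exactly when it contains every sink.

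## 1 Introduction

A signaling pathway can be examined with a destructive panel that reads all of its proteins at one instant. It can also be examined with cell lines that each carry one fluorescent reporter. The panel gives the stationary covariance, and each cell line gives one autocovariance function. Predicting the effect of a pulse appears to need something that neither provides, namely the correlation between one protein now and another protein later.

Anonymous (2026) asks what these two assays reveal about a named response and which temporal measurements should be added. That paper reduces the recordings to a list of decay rates or to selected lags. It obtains exact answers for known two-layer acyclic graphs and for chains, and it lists uncertain graphs as open. In applications the graph is often the main unknown, and it may contain feedback.

We remove the graph assumption and retain each reporter's whole autocovariance. One ambiguity is then unavoidable, because a stationary process and its time reversal produce the same data. We show that, with enough reporters, it is the only one.

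We make three contributions:

1. **A sharp threshold without graph knowledge.** Any set of more than $n/2$ reporters generically identifies the drift up to reversal, and no smaller set does. The identification is global: every stable drift with diagonal diffusion is allowed as a competitor.
2. **Identification of every directed graph under weak coupling.** Against the same competitors, recording all variables generically determines the drift up to reversal of each component. Minimality then selects the true graph.
3. **An exact design for unknown acyclic networks.** Recording the sinks is necessary and generically sufficient within the acyclic class. One reporter can therefore identify a network of any size and depth.

## 2 Related Work

**Identification from equilibrium.** In graphical continuous Lyapunov models (Varando & Hansen, 2020), covariance identifies the drift when the diffusion is known and the known graph has no two-cycles (Dettling et al., 2023). Vicente & Salehkaleybar (2026) allow certain two-cycles, again with known graph and diffusion. Améndola et al. (2025) study which acyclic graphs define the same model. Non-Gaussian noise (Recke & Hansen, 2026) and interventions (Salehkaleybar, 2026) give identification up to scale. We use only second moments of the unperturbed system.

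**Separately recorded channels.** Anonymous (2026) is the closest work and the source of our question. Browning et al. (2025) show that two separately observed states with correlated noise leave a curve of compatible models. Lucente et al. (2022) show that a single Gaussian channel cannot reveal a departure from equilibrium. Simeon (2026) studies local identification from partial recordings at lags zero and one, where most pairs must be recorded together, and notes the reversal ambiguity of single-channel designs. Reconstruction from intrinsic noise (Hayden et al., 2013) uses the full cross-spectral matrix. Sinks play a related role in networks with known topology and externally excited nodes (Hendrickx et al., 2019).

**From local to global uniqueness.** Our problem resembles the recovery of a matrix from the spectra of its minors (Maciążek & Smilansky, 2022). We borrow from rigidity theory the principle that preimages of a generic data point share a tangent space (Connelly, 2005). We also use the principle that one further generic measurement separates a finite fiber (see Gesmundo et al., 2025). Named coordinates are not generic measurements, so we supply the missing genericity through rotations that preserve the diffusion.

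## 3 Setting

Consider the stationary solution of

$$dX_t=AX_t\,dt+Q^{1/2}dW_t,\qquad A\Sigma+\Sigma A^\top+Q=0,$$

with $A\in\mathbb R^{n\times n}$ stable and $Q=\operatorname{diag}(q)\succ0$. The graph of $A$ has an edge $j\to i$ when $i\ne j$ and $A_{ij}\ne0$. The response at horizon $H>0$ is $g_{j\to i}(H)=(e^{AH})_{ij}$.

We use the standard parametrization

$$A=(\Omega-\tfrac12Q)\Sigma^{-1},\qquad \Omega^\top=-\Omega. \tag{1}$$

By Lyapunov's theorem, it identifies these systems with the open convex set $\mathcal X$ of all triples $x=(\Sigma,Q,\Omega)$ with $\Sigma\succ0$. This set has dimension $n^2+n$. "Generic" means outside a Lebesgue-null subset of the stated parameter space.

The lag covariance is $\Gamma(t)=e^{At}\Sigma$ for $t\geq0$. A reporter on variable $i$ supplies the function $C_i(t)=\Gamma_{ii}(t)$, and in particular $q_i=-2\dot C_i(0+)$. For a recorded set $S\subseteq[n]$, the compatible systems are

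$$\mathcal F_S(x)=\{x'\in\mathcal X:\ \Sigma'=\Sigma,\ \ C'_i\equiv C_i\ \text{ for all } i\in S\}.$$

Primes always mark a competitor.

The time reversal $x^*=(\Sigma,Q,-\Omega)$ has drift

$$A^*=\Sigma A^\top\Sigma^{-1}=-A-Q\Sigma^{-1} \tag{2}$$

and lag covariance $\Gamma(t)^\top$. It therefore belongs to $\mathcal F_S(x)$ for every $S$.

## 4 Method

We first count the reporters needed for an unrestricted network. We then treat an arbitrary sparsity pattern, and finally show how much acyclicity saves.

### 4.1 Identifying Responses without a Graph

**Theorem 1 (Reporter threshold).** *Let $n\ge3$, and let $S$ be any set of $k\ge1$ variables.*

1. *If $k>n/2$, then $\mathcal F_S(x)=\{x,x^*\}$ for generic $x\in\mathcal X$.*
2. *If $k=n/2$, then $\mathcal F_S(x)$ is generically finite. It has at least $2^n$ elements for all $x$ in a nonempty open set.*
3. *If $k<n/2$, then $\mathcal F_S(x)$ is generically a manifold of dimension $(n-1)(n-2k)/2$. For each $i\ne j$ and $H>0$, the values of $g_{j\to i}(H)$ on it generically contain an interval.*

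Part 1 also recovers the interactions among variables that are never recorded over time. The threshold comes from counting pairs. To leading order in the coupling, a reporter on $i$ measures the magnitude of $\Omega_{il}$ for every $l$. A pair of recorded variables is thus measured twice, and a pair of unrecorded variables is not measured at all. The duplicate measurements differ at fourth order, through cycles that pass through unrecorded pairs. This gives $\binom k2$ equations for $\binom{n-k}2$ unknowns.

That count leads only to local uniqueness. To exclude distant solutions, we recover the diffusion of the unrecorded variables, then $\Gamma+\Gamma^\top$, and finally show that all modes must be reversed together. The proof is in Appendix A.

**Corollary 2 (Irreversibility from time-symmetric data).** *For $k>n/2$, the data generically determine $Q$ and the entropy production rate $2\operatorname{tr}(Q^{-1}\Omega\Sigma^{-1}\Omega^\top)$. The sign of any one off-diagonal entry $\Omega_{ij}$ then determines every response at every horizon.*

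Indeed, both quantities are even in $\Omega$, and generically $\Omega_{ij}\neq0$. Since $2\Omega_{ij}=\dot\Gamma_{ij}(0+)-\dot\Gamma_{ji}(0+)$, the missing bit says which member of one pair leads the other.

### 4.2 Sparse Networks with Feedback

Systems with an absent edge form a null subset of $\mathcal X$, so they need their own theorem. Let $G$ be any directed graph, with two-cycles allowed, and let $\mathbb R^G$ be the space of off-diagonal matrices supported on $G$. Components of $G$ are taken without regard to edge direction. They evolve independently and can be reversed separately.

**Theorem 3 (Every graph under weak coupling).** *For generic $(d,q,N)\in\mathbb R_{>0}^n\times\mathbb R_{>0}^n\times\mathbb R^G$, there is $\epsilon_0>0$ such that the following holds for $0<\epsilon<\epsilon_0$. If $x$ has drift $A=-\operatorname{diag}(d)+\epsilon N$ and diffusion $\operatorname{diag}(q)$, then $\mathcal F_{[n]}(x)$ consists exactly of the componentwise reversals of $x$.*

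*The graph of every compatible drift contains $G$. Moreover, $A$ is the only compatible drift with graph $G$, unless some component with at least two nodes has all possible directed edges.*

Competitors are not assumed to be sparse, weakly coupled, or generic. The data force them to be weakly coupled and leave one sign undetermined for each adjacent pair. The main step shows that the signs of pairs sharing a node must agree (proof in Appendix B).

### 4.3 Choosing Reporters in Acyclic Networks

A sink is a node with no outgoing edge.

**Theorem 4 (Sinks are necessary and sufficient).** *Let $G$ be acyclic. For generic positive rates, positive diagonal diffusion, and edge weights on $G$, the true system is the only member of $\mathcal F_S(x)$ with an acyclic graph if and only if $S$ contains every sink of $G$.*

Neither the graph nor a causal order is supplied, and the edge weights may be large. The sinks reveal all decay rates, which leaves finitely many orderings and rate assignments. The mode amplitudes exclude the wrong ones (proof in Appendix C).

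## 5 Examples

**How much does acyclicity save?** A generic acyclic network on 100 variables with a single sink needs one reporter, provided it is known to be acyclic. A generic unrestricted network on 100 variables needs 51. With 49 reporters, a 99-dimensional family of drifts remains.

**What do mode amplitudes add to decay rates?** For one root and two leaves, Anonymous (2026, Appendix A.10) constructs two drifts with the same covariance and spectrum. By Theorem 4, the two leaf autocovariances generically remove this ambiguity and also exclude every other acyclic graph.

**Is genericity needed?** If $\Sigma=I$ and $D$ is a diagonal sign matrix, then $A$ and $DAD$ give identical data even when all variables are recorded. The off-diagonal entries of the snapshot covariance break this symmetry.

## 6 Conclusion

Snapshots and single-reporter recordings can identify linear stochastic dynamics without a known graph, an intervention, or a lagged cross-correlation. An unrestricted network needs reporters on more than half of its variables and one bit for the direction of time. An acyclic network needs reporters only on its sinks.

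**Limitations.** The results concern exact population moments. They assume diagonal diffusion and a snapshot panel that includes every variable. We give no sampling bounds, efficient decoder, or experiments, and the fourth-order mechanism behind Theorem 1 suggests poor conditioning near the threshold. Theorem 3 uses all $n$ reporters and gives no explicit $\epsilon_0$. Its extension to strong coupling remains open.

## A Proof of the reporter threshold

### A.1 The data map and its generic fibers

Write $K=\Sigma^{-1}$, $U=[n]\setminus S$, and $m=n-k$, and let $E_{ij}$ denote the matrix units. The Laplace transform of $\Gamma$ is the inverse of the pencil $T(z)=zK-KA$. Hence $C_i$ has transform $p_i/\chi$, where

$$\chi(z)=\det(zI-A)=\frac{\det T(z)}{\det K},\qquad p_i(z)=\frac{\det T_{(i)}(z)}{\det K},$$

and $T_{(i)}$ omits row and column $i$. The polynomial $p_i$ has degree $n-1$ and leading coefficient $\Sigma_{ii}$. Thus

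$$\Phi_S(x)=\big(\Sigma,\chi,(p_i)_{i\in S}\big)$$

is a rational map into an affine space $\mathcal Y_S$ of dimension $\binom{n+1}2+n+k(n-1)$, and

$$\dim\mathcal X-\dim\mathcal Y_S=\binom m2-\binom k2=\frac{(n-1)(n-2k)}2. \tag{3}$$

Suppose $\Sigma=I$ and the support of $\Omega$ is a path through all nodes that starts at $i$. The three-term recurrence for tridiagonal determinants then shows that $p_i$ and $\chi$ are coprime. They are therefore coprime generically, and in that case $C_i$ determines both. Consequently,

$$\mathcal F_S(x)=\Phi_S^{-1}(\Phi_S(x))\quad\text{for generic }x. \tag{4}$$

The inclusion $\supseteq$ holds for every $x$.

**Lemma 5 (Generic fibers).** *Let $\Psi$ be a rational map without poles on $\mathcal X$. For generic $x$:*

*(a) every $x'$ with $\Psi(x')=\Psi(x)$ satisfies $\operatorname{im}d\Psi_{x'}\subseteq\operatorname{im}d\Psi_x$;*

*(b) if $d\Psi$ is injective at some point, then $\Psi^{-1}(\Psi(x))$ is finite.*

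*Proof.* The Zariski closure $Y$ of the image is irreducible, and its dimension is the generic rank of $d\Psi$. For generic $x$, the point $\Psi(x)$ is nonsingular on $Y$, with tangent space $\operatorname{im}d\Psi_x$. Differentiating the equations of $Y$ along $\Psi$ at $x'$ proves (a).

For (b), the set $Z$ on which $d\Psi$ is not injective has dimension less than $\dim\mathcal X$, and so does $\Psi(Z)$. Outside $Z$ the fibers are discrete, so $\Psi^{-1}(\Psi(Z))$ also has smaller dimension. Every remaining fiber is discrete and semialgebraic, hence finite. These dimension facts are in Bochnak et al. (1998, Chapter 2). □

### A.2 Rank witnesses

**Lemma 6 (Local information).**

*(i) At some point with $\Sigma=I$, the rank of $d\Phi_S$ is $\min(\dim\mathcal X,\dim\mathcal Y_S)$.*

*(ii) If $2k\ge n-1$, then $d(\Phi_S,Q)$ is injective at some point.*

*(iii) If $2k>n$, $r\in S$, and $a\in U$, then at some point with $\Sigma=I$ the map $d\Phi_S$ is injective and its image does not contain $(E_{ra}+E_{ar},0,0)$.*

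*(iv) If $2k<n$ and $i\ne j$, then $d(\Phi_S,A_{ij})$ is surjective at some point.*

*Proof. Coordinates.* Put $\beta_l=-2^l$ and consider

$$T(z)=\operatorname{diag}(z-\beta_l-t_l)-\omega+\kappa(z-\beta_r-\beta_a)(E_{ra}+E_{ar}).$$

Here $\omega$ is antisymmetric, $t_l=0$ for $l\in S$, and the variable $\kappa$ is present only in part (iii). All derivatives below are taken at $t=0$, $\kappa=0$.

For $\kappa=0$, this is the pencil of the system with $\Sigma=I$, $\Omega=\omega$, and $q_l=-2(\beta_l+t_l)$. Since $KA=K\Omega K-KQK/2$, the $\kappa$-derivative is the one obtained from $K=I+\kappa(E_{ra}+E_{ar})$ with $Q$ and $K\Omega K$ held fixed. The derivative of $\det K$ in this direction is zero.

For $i\in S$, $l\ne i$, and $b\in U$, define

$$F_{il}=\frac{\big[\det T-T_{ii}\det T_{(i)}\big](\beta_l)}{\prod_{j\ne i,l}(\beta_l-\beta_j)},\qquad G_b=\frac{\det T(\beta_b)}{\prod_{j\ne b}(\beta_b-\beta_j)}.$$

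A vector in $\ker d\Phi_S$ fixes $\Sigma$ and $(q_i)_{i\in S}$. It is therefore an $(\omega,t)$-direction that annihilates all $F_{il}$ and $G_b$. Likewise, a vector mapped to $(E_{ra}+E_{ar},0,0)$ is an $(\omega,t,\kappa)$-direction that annihilates them. So it suffices to bound the Jacobian rank of these polynomials from below.

*Expansion.* We have $\det T=\sum_{J\subseteq[n]}\mu_J\prod_{j\notin J}T_{jj}$, where $\mu_J$ is the principal minor on $J$ of the off-diagonal part of $T$. The numerator of $F_{il}$ is the part of this sum with $i\in J$.

Give $\omega$ weight one and $t,\kappa$ weight two. Discard multiples of $\kappa^2$, which do not affect our derivatives. Up to weight four,

$$\mu_{jl}=\omega_{jl}^2,\qquad \mu_{rja}=2\kappa(z-\beta_r-\beta_a)\omega_{rj}\omega_{ja},\qquad \mu_J=\operatorname{Pf}_J^2\quad(|J|=4),$$

where $\operatorname{Pf}_{ijbc}=\omega_{ij}\omega_{bc}-\omega_{ib}\omega_{jc}+\omega_{ic}\omega_{jb}$. The other minors of order three vanish. Set $\varphi_{bc}(z)=1/\{(z-\beta_b)(z-\beta_c)\}$. Up to weights four and two respectively,

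$$F_{il}=\omega_{il}^2+\sum_{j\ne i,l}\frac{\mu_{ilj}(\beta_l)-\omega_{il}^2t_j-\omega_{ij}^2t_l}{\beta_l-\beta_j}+\sum_{\{j,h\}\subseteq[n]\setminus\{i,l\}}\operatorname{Pf}_{iljh}^2\,\varphi_{jh}(\beta_l), \tag{5}$$

$$G_b=-t_b+\sum_{j\ne b}\frac{\omega_{bj}^2}{\beta_b-\beta_j}. \tag{6}$$

As rows of the Jacobian, take one $F_{il}$ for each pair meeting $S$, all $G_b$, and $D_{ij}=F_{ij}-F_{ji}$ for each pair in $S$. Their leading parts have weights two, two, and four. After rows and columns are scaled by powers of $\epsilon$, the Jacobian at $\epsilon\omega$ converges as $\epsilon\to0$ to the Jacobian of the leading parts at $\omega$. We may therefore work with the leading parts.

*Reduction.* Take $\omega_{UU}=0$ and all other off-diagonal entries nonzero. The $F$ rows pivot on the entries of $\omega$ that meet $S$, and the $G$ rows pivot on $t$. Neither has entries in the columns $\omega_{UU}$ or $\kappa$. The rank is therefore $\binom k2+km+m+\operatorname{rank}M$, where $M$ is the block of $D$ rows in those columns. For $b,c\in U$,

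$$\frac{\partial D_{ij}}{\partial\omega_{bc}}=2\omega_{ij}\operatorname{Pf}_{ijbc}\,\{\varphi_{bc}(\beta_j)-\varphi_{bc}(\beta_i)\}. \tag{7}$$

The last factor is nonzero because $\beta_i\ne\beta_j$ and $\beta_i+\beta_j\ne\beta_b+\beta_c$.

The entries of $M$ are polynomials, so its generic rank is at least its rank at any specialization. Keep all off-diagonal entries of $\omega_{SS}$ nonzero. *Attach* each node $b\in U$ to at most one $i\in S$, by setting $\omega_{ib}=1$ for attached pairs and $\omega_{ib}=0$ otherwise. Then (7) is nonzero exactly when $b,c$ are attached to $i,j$ in some order.

*(i)* Attach along a matching of size $\min(k,m)$. The matched pairs give an invertible diagonal block of $M$ of order $\min\{\binom k2,\binom m2\}$. By (3), this is the required rank.

*(ii)* By (i), only $m=k+1$ remains. Since $Q$ is fixed, the $t$ columns are absent, and we need the $G$ and $D$ rows to have full column rank on $\omega_{UU}$. Match all nodes of $U$ except one, $c$. This time also set $\omega_{bc}=1$ for $b\in U\setminus\{c\}$. Among the columns $\omega_{UU}$, row $G_b$ is nonzero only in column $\omega_{bc}$. On the remaining columns, (7) is the same invertible diagonal block as before.

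*(iii)* Match all of $U$ into $S\setminus\{r\}$, with $a$ attached to $j$. The matched pairs give full rank on $\omega_{UU}$. Row $D_{rj}$ vanishes on these columns, while (5) gives

$$\frac{\partial D_{rj}}{\partial\kappa}=2\omega_{rj}\omega_{ja}\,\beta_r\left(\frac1{\beta_r-\beta_a}-\frac1{\beta_j-\beta_a}\right)\ne0.$$

The Jacobian in $(\omega,t,\kappa)$ thus has full column rank, which proves both assertions.

*(iv)* At $\Sigma=I$, the off-diagonal entries of $A$ are those of $\omega$. Match all of $S$ into $U$, and let $c\in U$ be a spare node. We add one row, a function of the data and the requested entry, and show that it raises the rank. After relabeling within $S$ and within $U$, there are four cases. In the second and third, $i,j\in S$ are matched with $a,b\in U$, and we also attach $c$ to $i$.

- *Entry $\omega_{cb}$ with $b\in U$.* Its own row is a unit vector outside the matched columns.
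- *Entry $\omega_{ic}$ with $k\ge2$.* By (5), the row of $F_{ic}-\omega_{ic}^2$ vanishes on the matched columns. In column $\omega_{cb}$ it has exactly one nonzero term, which comes from $\operatorname{Pf}_{ijcb}^2$.
- *Entry $\omega_{ij}$.* Take the rows of $F_{ij}-\omega_{ij}^2$ and $D_{ij}$, and the columns $\omega_{ab}$ and $\omega_{cb}$. This block is decoupled from the other matched pairs. Its determinant is a nonzero multiple of $\varphi_{ab}(\beta_j)\varphi_{cb}(\beta_i)-\varphi_{ab}(\beta_i)\varphi_{cb}(\beta_j)$. That expression is nonzero because $\varphi_{ab}/\varphi_{cb}=(z-\beta_c)/(z-\beta_a)$ is injective.
- *Entry $\omega_{ic}$ with $k=1$.* There are no $D$ rows, and we allow $\omega_{UU}\ne0$. For $b\in U\setminus\{c\}$, the direction $\delta\omega_{cb}=1$, $\delta t_c=-\delta t_b=2\omega_{cb}/(\beta_c-\beta_b)$ annihilates the leading $F$ and $G$ rows. Along it, the derivative of the leading part of $F_{ic}-\omega_{ic}^2$ is a nonzero polynomial. Indeed, it equals $2\omega_{ic}^2\omega_{cb}/(\beta_c-\beta_b)^2$ when all other entries of $\omega$ vanish. □

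### A.3 At most half of the variables

Suppose $k<n/2$. By Lemma 6(i), $\Phi_S$ is a submersion almost everywhere, so preimages of null sets are null. Sard's theorem, (3), and (4) give the stated manifold and dimension.

To pass from a drift entry to a fixed horizon, we rescale time as in Anonymous (2026, Appendix A.4). At the witness of Lemma 6(iv), choose $v\in\ker d\Phi_S$ with $dA_{ij}(v)\ne0$. The map $(\Sigma,Q,\Omega)\mapsto(\Sigma,\tau Q,\tau\Omega)$ carries fibers to fibers and preserves the rank of $d\Phi_S$. Along the image of $v$, the derivative of $g_{j\to i}(H)$ is $\tau H\,dA_{ij}(v)+O(\tau^2)$.

Hence $(\Phi_S,g_{j\to i}(H))$ is a submersion at the rescaled point for small $\tau>0$. By analyticity it is a submersion almost everywhere. This proves part 3 of Theorem 1.

Suppose $k=n/2$. Lemmas 5(b) and 6(i) give finiteness. Choose a point with $\Sigma=I$, bijective differential, and all off-diagonal entries of $\Omega$ nonzero. For diagonal sign matrices $D$, the maps

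$$(\Sigma,Q,\Omega)\mapsto(D\Sigma D,Q,\pm D\Omega D)$$

send this point to points with the same data and bijective differentials. There are $2^n$ distinct images, because $D\Omega D=\Omega$ forces $D=\pm I$ and $D\Omega D=-\Omega$ is impossible on a triangle. The inverse function theorem at these points proves part 2.

### A.4 More than half of the variables

Adding reporters can only shrink the compatible set. We may thus assume $k=\lfloor n/2\rfloor+1$, so that $U\neq\emptyset$. Let $x$ be generic and let $x'\in\mathcal F_S(x)$ be arbitrary. By (4), $\Phi_S(x')=\Phi_S(x)$.

**Step 1: the diffusion is determined.** For distinct $a,b\in U$, put $L_0=E_{ab}-E_{ba}$. We claim that generically

$$(L_0\Sigma+\Sigma L_0^\top,0,0)\notin\operatorname{im}d\Phi_{S,x}. \tag{8}$$

Start at the witness of Lemma 6(iii) and move its covariance to $\Sigma=I+s(E_{rb}+E_{br})$. Then $L_0\Sigma+\Sigma L_0^\top=s(E_{ra}+E_{ar})$. For small $s\neq0$, continuity shows that the Jacobian augmented by the vector in (8) has full column rank. This is a Zariski-open condition, so the claim follows.

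Now let $L'=q'_aE_{ab}-q'_bE_{ba}$, which satisfies $L'Q'+Q'L'^\top=0$. Changing the competitor's coordinates by $e^{sL'}$ preserves its diffusion, its spectrum, and all recorded variables. Differentiating at $s=0$ and applying Lemma 5(a) gives

$$(L'\Sigma+\Sigma L'^\top,0,0)\in\operatorname{im}d\Phi_{S,x'}\subseteq\operatorname{im}d\Phi_{S,x}.$$

The same conclusion holds for $L=q_aE_{ab}-q_bE_{ba}$, using $x$ itself. If $L$ and $L'$ were linearly independent, their span would contain $L_0$, contradicting (8). Therefore $q'_U=cq_U$ for one scalar $c$. This is automatic when $|U|=1$.

Finally, $q'_S=q_S$, and the two systems share $\operatorname{tr}A=-\frac12\sum_iq_iK_{ii}$. Hence $c=1$ and $Q'=Q$.

**Step 2: the symmetric lag covariance is determined.**

**Lemma 7 (One spare reporter).** *Let $|S_0|=\lfloor n/2\rfloor$, let $a,b\notin S_0$ be distinct, and put $\Psi=(\Phi_{S_0},Q)$. For generic $x$, every $x'$ with $\Psi(x')=\Psi(x)$ and $C'_a\equiv C_a$ has the same $\{a,b\}$ block of $\Gamma+\Gamma^\top$ as $x$.*

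*Proof.* Let $\mathcal B$ be the set of $x$ for which the conclusion fails. It is semialgebraic, because the lag functions involved are determined by their first $2n$ Taylor coefficients.

Let $O_\theta$ be the rotation by $\theta$ in the $(a,b)$ plane. The coordinate change $Q^{1/2}O_\theta Q^{-1/2}$ preserves $Q$ and defines a diffeomorphism $\sigma_\theta$ of $\mathcal X$. All systems in one fiber of $\Psi$ undergo the same coordinate change, and it fixes the variables in $S_0$. So $\sigma_\theta$ maps fibers bijectively onto fibers. The autocovariance of variable $a$ in $\sigma_\theta x$ is

$$u_\theta^\top\Gamma(t)u_\theta,\qquad u_\theta=\cos\theta\,e_a+\sin\theta\,\sqrt{q_a/q_b}\;e_b.$$

By Lemmas 6(ii) and 5(b), the fiber through a generic $x$ is finite. Suppose a member $x'$ has a different symmetric block at some time $t$. Then $u_\theta^\top(\Gamma'(t)-\Gamma(t))u_\theta$ vanishes for only finitely many $\theta\in[0,2\pi)$. Hence $\sigma_\theta x\notin\mathcal B$ for all but finitely many $\theta$. By Fubini's theorem, $\sigma_\theta^{-1}(\mathcal B)$ is null for some $\theta$, and so $\mathcal B$ is null. □

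Apply the lemma with $a\in S$, $S_0=S\setminus\{a\}$, and each $b\in U$. This shows that all $n$ autocovariances agree. Since $\lfloor n/2\rfloor\le n-2$, the lemma now applies to every pair $a,b$. We obtain

$$\Gamma'(t)+\Gamma'(t)^\top=\Gamma(t)+\Gamma(t)^\top\qquad(t\ge0). \tag{9}$$

**Step 3: all modes reverse together.** Put $B=\Sigma^{-1/2}A\Sigma^{1/2}$, so that $\Gamma(t)=\Sigma^{1/2}e^{Bt}\Sigma^{1/2}$. Generically $B$ has simple spectrum, which $B'$ shares. Let $\Pi_l$ and $\Pi'_l$ be their rank-one spectral projectors.

By (9), $\Pi_l$ and $\Pi'_l$ define the same quadratic form. That form is a nonzero product of two linear forms, so unique factorization gives $\Pi'_l\in\{\Pi_l,\Pi_l^\top\}$. Let $\Pi$ be the sum of those $\Pi_l$ for which $\Pi'_l\neq\Pi_l$. From $\sum_l\Pi'_l=\sum_l\Pi_l=I$ we get $\Pi=\Pi^\top$. Thus $\Pi$ commutes with both $B$ and $B^\top$.

Generically, $B+B^\top=-\Sigma^{-1/2}Q\Sigma^{-1/2}$ has simple spectrum, so $\Pi$ is diagonal in its eigenbasis. For generic $\Omega$, all off-diagonal entries of $B-B^\top$ in that basis are nonzero, so $\Pi$ is scalar. Therefore $\Pi=0$ or $\Pi=I$, which means $x'=x$ or $x'=x^*$. This completes the proof of Theorem 1. □

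## B Proof for an arbitrary directed graph

### B.1 Mode amplitudes

Rescale the variables so that $Q=2\operatorname{diag}(d)$. This rescales the entries of $N$ and preserves null sets. Assume the rates are distinct. Then $\Sigma=I+O(\epsilon)$, and for $i\ne l$ the Lyapunov equation gives

$$\Sigma_{il}=\epsilon\,\frac{N_{il}+N_{li}}{d_i+d_l}+O(\epsilon^2),\qquad \Omega_{il}=\epsilon\nu_{il}+O(\epsilon^2),\qquad \nu_{il}=\frac{d_lN_{il}-d_iN_{li}}{d_i+d_l}. \tag{10}$$

Generically, $\nu_{il}\ne0$ exactly when $i$ and $l$ are adjacent.

For complex $(\Sigma,\Omega)$ near $(I,0)$, write $\Gamma(t)=\sum_lR_le^{\lambda_lt}$ with $\lambda_l$ near $-d_l$. The residues $R_l$ have rank one and are holomorphic in $(\Sigma,\Omega)$. To first order, $A_{il}=\Omega_{il}+d_i\Sigma_{il}$. First-order perturbation of the spectral projectors then gives

$$\begin{aligned}f_{il}&:=(d_i-d_l)(R_l)_{il}=d_i\Sigma_{il}+\Omega_{il}+O_2,\\ f^*_{il}&:=(d_i-d_l)(R_l)_{li}=d_i\Sigma_{il}-\Omega_{il}+O_2,\end{aligned} \tag{11}$$

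where $O_2$ denotes a holomorphic function vanishing to second order at $(I,0)$. Because $R_l$ has rank one,

$$f_{il}f^*_{il}=(d_i-d_l)^2(R_l)_{ii}(R_l)_{ll}. \tag{12}$$

This product is determined by the autocovariances.

Let $x'\in\mathcal F_{[n]}(x)$. Then $Q'=Q$. Also $\chi'=\chi$, since mode $l$ appears in $C_l$ with amplitude near one. By (1),

$$\operatorname{tr}A^2=\tfrac14\operatorname{tr}\big((QK)^2\big)-\|K^{1/2}\Omega K^{1/2}\|_F^2.$$

Hence $\Omega'=O(\epsilon)$, uniformly over all competitors. Equations (11) and (12) now apply to $x'$ and yield

$$(\Omega'_{il}/\epsilon)^2=\nu_{il}^2+O(\epsilon). \tag{13}$$

### B.2 Local uniqueness

For any drift $A$ with $A\Sigma+\Sigma A^\top=-Q$, define

$$P(z)=(zI-A)^{-1}Q(-zI-A^\top)^{-1}=(zI-A)^{-1}\Sigma+\Sigma(-zI-A^\top)^{-1}. \tag{14}$$

Then $R_l$ is the residue of $P$ at $\lambda_l$. A *trek* between $i$ and $l$ is a pair of directed walks from a common top node to $i$ and to $l$. Its length is the total number of edges.

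**Lemma 8.** *For generic $(d,N)$, let $i\ne l$ be nonadjacent. If they have no trek, then $f_{il},f^*_{il},f_{li},f^*_{li}$ all vanish. If their shortest trek has length $r$, these four numbers are $O(\epsilon^r)$, and $f_{il}-f^*_{il}+f_{li}-f^*_{li}$ has exact order $\epsilon^r$.*

*Proof.* The Neumann series in (14) expands $P_{il}$ over treks, with one factor $\epsilon$ per edge. Integrating around $-d_i$ and $-d_l$ proves the vanishing and the upper bounds.

A shortest trek is a simple path, so its monomial in $N$ belongs to no other trek of that length. Let $V_i$ and $V_l$ be the node sets of its two walks. The coefficient of the monomial in $P_{il}$ is

$$\psi(z)=\frac{q_{\rm top}}{\prod_{j\in V_i}(d_j+z)\prod_{j\in V_l}(d_j-z)}.$$

Since $P_{li}(z)=P_{il}(-z)$, its coefficient in the stated combination is

$$(d_i-d_l)\,\big(\operatorname{Res}_{-d_i}+\operatorname{Res}_{-d_l}\big)\{\psi(z)-\psi(-z)\}.$$

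Exchanging $i$ and $l$ if necessary, assume that $i$ is not the top. Its neighbor $j$ on the path lies in $V_i$ and differs from $l$. As a function of $d$, the residue at $-d_i$ has a pole along $d_j=d_i$, whereas the residue at $-d_l$ does not. The coefficient is therefore a nonzero rational function. □

**Lemma 9.** *For generic $(d,N)$, let $\widetilde\Omega$ be a fixed componentwise reversal of $\Omega$. Along any sequence $\epsilon\to0$, competitors with $\Omega'-\widetilde\Omega=o(\epsilon)$ eventually equal $\widetilde\Omega$.*

*Proof.* Reversal exchanges $f$ and $f^*$ within a component, so Lemma 8 also holds at $\widetilde\Omega$. Evaluate $f$ and $f^*$ there. Suppose $\Delta=\Omega'_{il}-\widetilde\Omega_{il}\ne0$ has the largest modulus among all entries of the difference.

By (11), the increments from $\widetilde\Omega$ to $\Omega'$ are $\delta f_{il}=\Delta(1+O(\epsilon))$ and $\delta f^*_{il}=-\Delta(1+O(\epsilon))$. Equality of the products (12) reads

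$$1+f_{il}/\delta f_{il}+f^*_{il}/\delta f^*_{il}=0.$$

The same argument applies to $(l,i)$. Let $\eta$ be the largest modulus of the four numbers in Lemma 8. Then

$$\Delta=f^*_{il}-f_{il}+O(\epsilon\eta),\qquad -\Delta=f^*_{li}-f_{li}+O(\epsilon\eta).$$

If $i,l$ are adjacent, the first equation gives $|\Delta|=2\epsilon|\nu_{il}|+O(\epsilon^2)$, contradicting $\Delta=o(\epsilon)$. If they have no trek, it gives $\Delta=0$. In the remaining case, the sum of the two equations contradicts Lemma 8. □

### B.3 Neighboring signs agree

**Lemma 10 (Three-node witness).** *Let $N$ have exactly two nonzero entries, one joining nodes $1,3$ and one joining nodes $2,3$, in any orientation. There are distinct positive rates such that, for all small $\epsilon>0$, the only complex antisymmetric matrices $\Omega'=O(\epsilon)$ with $\Phi_{[n]}(\Sigma,Q,\Omega')=\Phi_{[n]}(\Sigma,Q,\Omega)$ are $\pm\Omega$.*

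*Proof.* Let $\Delta=\Omega'_{il}$ have the largest modulus among entries outside the block $\{1,2,3\}$. Both $f_{il}$ and $f^*_{il}$ vanish when all those entries are zero. By (11), their product at $\Omega'$ is $-\Delta^2(1+O(\epsilon))$. By (12) it must be zero, so $\Delta=0$. We may therefore assume $n=3$.

Rescale so that $K_{ii}=1$, and write $K_{13}=\alpha$, $K_{23}=\gamma$, $K_{12}=\rho\alpha\gamma$. Here $\alpha$ and $\gamma$ have exact order $\epsilon$, and $K_{12}=O(\epsilon^2)$. So $q_i\to2d_i$ and $\rho\to\rho_0(d)$, where $\rho_0$ is continuous on all of $\mathbb R_{>0}^3$. Choose distinct rates close enough to $(1,1,1)$ that

$$d_i\rho_0+d_3(1-\rho_0)\ne0\qquad(i=1,2). \tag{15}$$

Put $y=(\Omega_{23},\Omega_{31},\Omega_{12})^\top$. Up to terms independent of $y$,

$$(A^2\Sigma)_{11}=2K_{23}y_2y_3-y_2^2-y_3^2,\quad \det(\tfrac12Q-\Omega)=\tfrac12\sum_iq_iy_i^2,\quad \operatorname{tr}A^2=-2y^\top\operatorname{adj}(K)\,y,$$

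with cyclic versions of the first identity. All these quantities are determined by the data. Let $Z=y'y'^\top-yy^\top$ and $z_i=Z_{ii}$. Then

$$z_i+z_j=2K_{ij}Z_{ij}\ \ (i\ne j),\qquad \sum_iq_iz_i=0,\qquad \operatorname{tr}(\operatorname{adj}(K)Z)=0.$$

Set $\xi=2\alpha\gamma Z_{12}$ and eliminate $Z_{13}$ and $Z_{23}$. The equations become

$$z_1+z_2=\rho\xi,\qquad z_3+O(\epsilon^2\|z\|)=(1-\rho)\xi,\qquad \sum_iq_iz_i=0.$$

Since $d_1\ne d_2$, this linear system for $z$ is nonsingular for small $\epsilon$. If $\xi=0$, then $Z=0$ and $y'=\pm y$.

Otherwise rescale $Z$ so that $\xi=1$. Then $z$ tends to a limit $z^0$ with $z^0_1+z^0_2+z^0_3=1$ and

$$(d_2-d_1)z_1^0=d_2\rho_0+d_3(1-\rho_0),\qquad (d_1-d_2)z_2^0=d_1\rho_0+d_3(1-\rho_0).$$

Expanding the determinant and using (15) gives

$$4\alpha^2\gamma^2\det Z\ \longrightarrow\ (z^0_1+z^0_3)(z^0_2+z^0_3)-z^0_3=z^0_1z^0_2\ne0.$$

This is impossible, because $Z$ has rank at most two. □

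**Lemma 11.** *Let $e$ and $e'$ be two adjacent pairs of $G$ that share a node. For generic $(d,N)$, every limit $w$ of competitors $\Omega'/\epsilon$ along a sequence $\epsilon\to0$ satisfies $w_e/\nu_e=w_{e'}/\nu_{e'}$.*

*Proof.* Let $\mathcal U$ be the set of complex $(d,N)$ with $N$ supported on $G$, distinct rates of positive real part, and $\nu_e\nu_{e'}\neq0$. It is connected, being the complement of a proper analytic subset of a convex domain. For $i<l$, consider the equations in $w$

$$\epsilon^{-2}\big\{(f_{il}f^*_{il})(\Sigma,\epsilon w)-(f_{il}f^*_{il})(\Sigma,\Omega)\big\}=0. \tag{16}$$

This square system is holomorphic at $\epsilon=0$, where it reads $w_{il}^2=\nu_{il}^2$. Call a solution at $\epsilon=0$ *opposed* if $w_e/\nu_e=-w_{e'}/\nu_{e'}$.

We use a standard property of finite holomorphic maps (Griffiths & Harris, 1978, Section 5.2). Under a small holomorphic perturbation of a square system, an isolated zero splits into a fixed number of nearby zeros, counted with multiplicity. The product of a holomorphic function over those zeros is holomorphic in the parameters.

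Call the solutions of (16) that arise from opposed solutions opposed as well. For a linear functional $\ell$, define

$$\mathcal N(\epsilon,d,N)=\prod_{w\ \text{opposed}}\ell\big(\Phi_{[n]}(\Sigma,Q,\epsilon w)-\Phi_{[n]}(\Sigma,Q,\Omega)\big).$$

Over $\mathcal U$, opposed solutions never meet the other solutions at $\epsilon=0$. Hence $\mathcal N$ is holomorphic near $\{0\}\times\mathcal U$.

Take the point of $\mathcal U$ given by Lemma 10 for the pairs $e,e'$, and fix a small $\epsilon>0$. No opposed solution has the true data there, so we can choose $\ell$ to make every factor nonzero. Some Taylor coefficient of $\mathcal N$ in $\epsilon$ is then a nonzero holomorphic function on $\mathcal U$.

That coefficient is nonzero at generic real $(d,N)$. At such a point, $\mathcal N\ne0$ for all small $\epsilon>0$, so no competitor is an opposed solution of (16). Every competitor solves (16), and the lemma follows. □

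### B.4 Completion of the proof

Suppose that along some sequence $\epsilon\to0$ there are competitors other than componentwise reversals. By (13), a subsequence has $\Omega'/\epsilon\to w$ with $w_{il}=\pm\nu_{il}$. By Lemma 11, the sign is constant on each component. Lemma 9 then gives a contradiction. This proves the first assertion of Theorem 3.

By (2) and (10),

$$A^*_{il}=\epsilon\,\frac{(d_i-d_l)N_{il}+2d_iN_{li}}{d_i+d_l}+O(\epsilon^2).$$

Generically, a reversed component therefore has both directed edges on every adjacent pair. Reversal removes no edge, and it adds one if some adjacency was one-way.

If all adjacencies of an incomplete component are two-way, it contains nonadjacent nodes $1,2$ with a common neighbor $3$. Keeping only the edges $1\to3\leftarrow2$ shows that the $\epsilon^2$ coefficient of $K_{12}$ is not identically zero. Hence $A^*_{12}=-q_1K_{12}\ne0$ generically, and reversal again adds an edge. This proves Theorem 3. □

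## C Proof for acyclic networks

### C.1 Reconstruction and necessity

Fix an ordering $\pi$ of the nodes, positive rates $\theta$, and $\Sigma\succ0$. There is exactly one matrix $A(\pi,\theta,\Sigma)$ that is lower triangular in $\pi$, has diagonal $-\theta$, and makes $A\Sigma+\Sigma A^\top$ diagonal. If $J$ is the set of predecessors of $i$, its rows are given recursively by

$$A_{iJ}=\Sigma_{iJ}(\theta_iI-A_{JJ}^\top)\Sigma_{JJ}^{-1}. \tag{17}$$

This is the $(i,J)$ block of the Lyapunov equation, as in Anonymous (2026, equation (38)). By uniqueness, the matrix is block diagonal whenever $\Sigma$ is.

Suppose a sink $s$ is not recorded. Choose a topological order with $s$ last, and vary $\theta_s$ slightly in (17). The covariance and the dynamics of all other variables are unchanged, and the diffusion stays positive. This gives a continuum of acyclic competitors.

### C.2 Sufficiency

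Let $d$ be the true rates. If only a path $1\to\cdots\to p$ with weights $b_2,\dots,b_p$ is retained, (14) gives

$$P_{pp}(z)=\sum_{j=1}^p q_j\,\frac{b_{j+1}^2\cdots b_p^2}{\prod_{l=j}^p(d_l^2-z^2)}. \tag{18}$$

Generically, every rate on the path appears as a pole. Each node lies on a path to a sink. So for generic parameters on $G$, all $n$ distinct rates appear in the recordings of the sinks. Every acyclic competitor is then

$$A'=A\big(\pi,(d_{\tau(i)})_i,\Sigma\big)$$

for one of finitely many orderings $\pi$ and permutations $\tau$.

Fix $(\pi,\tau)$. Equality of the sink autocovariances is a system of rational equations in the true parameters, and it has no poles for positive rates and diffusion. It therefore either fails generically or holds identically, including when some edge weights vanish. Suppose it holds identically. We show that $A'=A$. The argument uses (14), which does not require $Q'$ to be positive.

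*The rates are assigned correctly.* Retain only a path with node set $V$ that ends at a sink $s$. Then $V$ is a diagonal block of both $\Sigma$ and $A'$, so $C'_s$ contains only the rates indexed by $\tau(V)$. By (18), $\tau(V)=V$. Apply this to a path that starts at $i$ and, if $i$ is not a sink, to the same path without its first node. This gives $\tau(i)=i$.

*The ordering is topological.* Suppose $\pi$ reverses an edge of $G$. Extend that edge to a path ending at a sink, and discard everything before the last reversed edge. Retain only the resulting path, and label it $1\to2\to\cdots\to s$. For some $p\ge2$, the ordering $\pi$ lists its nodes as

$$2,\dots,p,\ 1,\ p+1,\dots,s.$$

We know that $P'_{ss}\equiv P_{ss}$ identically in the parameters. We claim that $P'_{jj}\equiv P_{jj}$ implies $P'_{j-1,j-1}\equiv P_{j-1,j-1}$ whenever $j>p$.

In both orders, the predecessors of $j$ on the path form $J=\{1,\dots,j-1\}$. The $J$ blocks of both systems are independent of $d_j$. Put $a=A_{jJ}=b_je_{j-1}^\top$ with $b_j\neq0$, and $a'=A'_{jJ}$. By (14),

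$$(d_j^2-z^2)P_{jj}=q_j+aP_{JJ}a^\top,$$

and likewise for the competitor. Letting $z\to\infty$ gives $q'_j=q_j$, so $a'P'_{JJ}a'^\top=aP_{JJ}a^\top$. Applying (17) to both systems gives

$$a'=a\,\Sigma_{JJ}(d_jI-A_{JJ}^\top)^{-1}(d_jI-A'^{\top}_{JJ})\Sigma_{JJ}^{-1}\ \longrightarrow\ a\qquad(d_j\to\infty).$$

Taking this limit proves the claim.

Descending from $s$ to $p$ yields $P'_{pp}\equiv P_{pp}$. In the competitor, node $1$ comes after node $p$, so the poles of $P'_{pp}$ lie among $\pm d_2,\dots,\pm d_p$. By (18), $P_{pp}$ has a pole at $-d_1$. This is a contradiction when the rates are distinct.

Hence $\pi$ is a topological order of $G$, and uniqueness in (17) gives $A'=A$. This proves Theorem 4. □
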